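# A direct proof of asymptotic normality for the spline estimator in a single-index model with multiple-links

Claude

*Autonomous unpublished manuscript*

**Keywords:** Single-index models; Profile least squares; Misspecification; Regression splines

## Abstract

The single-index model with multiple-links summarizes the baseline covariates of a randomized trial by one linear combination, with a separate link function for each treatment. Park, Petkova, Tarpey and Ogden (2020) derived consistency and asymptotic normality of its cubic spline profile estimator from the results of Wang and Yang on derivatives of spline fits. We give a direct proof for equally spaced knots, under the same five assumptions: an identified and nondegenerate risk minimum, smooth mean functions, a smooth positive covariate density on a ball, bounded third moments, and a prescribed growth of the number of knots. The observations are independent, the dimension is arbitrary but fixed, and the model may be misspecified. The proof compares values of least squares criteria, and the only empirical process result it needs is the Vapnik–Chervonenkis inequality for counts. We also correct a centering term in the published covariance matrix.

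## 1. Introduction

Choosing a treatment for an individual patient calls for a baseline measure along which the treatments differ in their effects. Park et al. (2020) build such a measure as a linear combination of covariates, connected to the outcome by one unknown curve per treatment. Their main theorem states that the estimated coefficients of this *single-index model with multiple-links* (SIMML) are asymptotically normal, even when the model is only an approximation.

Least squares theory for a single index goes back to Ichimura (1993) and Härdle et al. (1993), who used kernel smoothers. Ichimura and Lee (2010) treated misspecification within a general theory of semiparametric M-estimators. Andresen (2014) obtained finite-sample expansions for a wavelet sieve, with trimming and exponential moments. The closest work is that of Wang and Yang (2007, 2009) on splines. They develop almost sure sup-norm rates for the fitted link and for its first and second derivatives in the index vector, uniformly in that vector. From these they obtain uniform approximations of the profile score and Hessian. Park et al. (2020) cite those approximations and sum them over the treatment groups.

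Here we replace that chain of results by a comparison of two criteria. The profile criterion equals an ordinary parametric sum of squares, plus a small approximation error, minus the gain from fitting a spline to the residuals. We bound the gain one knot interval at a time. We then show that it is nearly constant near the target, by moving the index while holding the fitted spline fixed. No sup-norm rate for a fitted link is needed. With at most nine covariates, no Gram matrix is inverted and no projection is differentiated. With more covariates, the outermost knot intervals can be almost empty, and one further argument, in Appendix C, covers them.

Several ingredients are borrowed. Comparing a profile criterion with the criterion along the population-optimal curve is the idea of Severini and Wong (1992); see also Murphy and van der Vaart (2000). The orthogonality produced by profiling appears in Newey (1994). The concluding quadratic argument follows van der Vaart (1998, Theorem 5.23). Other sources are named where they are used.

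## 2. The single-index model with multiple-links (SIMML)

Let $X\in\mathbb R^p$, with $p\ge2$ fixed, be the covariate vector, and let $T\in\{1,\dots,K\}$ be the treatment. The outcome under treatment $t$ is
$$Y_t=m_t(X)+\sigma_t(X)\epsilon,\qquad \mathbb E(\epsilon\mid X)=0,\quad \mathbb E(\epsilon^2\mid X)=1 .$$
The functions $m_t$ need not have single-index form. For a unit vector $\alpha$, the best links and their risks are
$$g_{t,\alpha}(u)=\mathbb E\{m_t(X)\mid\alpha^\top X=u\},\qquad R_t(\alpha)=\mathbb E\{Y_t-g_{t,\alpha}(\alpha^\top X)\}^2 .$$
Given allocation proportions $\pi_t>0$, the target $\alpha_0$ minimizes $R=\sum_t\pi_tR_t$ over $\Theta=\{\alpha:|\alpha|=1,\ \alpha_p>0\}$. As in Park et al. (2020), $\Theta$ may be replaced throughout by a compact cap $\{\alpha_p\ge c\}$ with $0<c<\alpha_{0,p}$.

We parametrize $\alpha$ by its first $p-1$ coordinates, $\theta=\alpha_{-p}$. We write $\delta=\theta-\theta_0$, and $\nabla$ denotes differentiation in $\theta$ near $\theta_0$.

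## 3. Estimation

Given the treatments $T_1,T_2,\dots$, the observations $(X_i,Y_i)$ are independent, and those with $T_i=t$ are distributed as $(X,Y_t)$. The group sizes satisfy $n_t/n\to\pi_t$ almost surely.

Under Assumption 3 below, every index ranges over $[-a,a]$. Let $\mathcal S_t$ be the space of cubic splines on this interval with $N_t$ equally spaced interior knots. The profile criterion is
$$Q(\alpha)=\sum_{t=1}^K\ \min_{s\in\mathcal S_t}\sum_{i:T_i=t}\{Y_i-s(\alpha^\top X_i)\}^2. \tag{1}$$
The estimator $\hat\alpha$ is any measurable minimizer of $Q$ over $\Theta$. Minimization to within $1/n$ suffices.

Criterion (1) is criterion (7) of Park et al. (2020) whenever the matrix inverse in their formula exists, and it remains defined otherwise. As in their definition, the splines are functions of the index itself. Wang and Yang first transform the index by a Beta distribution function. That gives a different estimator, which we do not study.

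## 4. Asymptotic theory

We use the five conditions of Park et al. (2020).

**Assumption 1.** The Hessian $H=\nabla^2R(\theta_0)$ is positive definite. Also, $R$ is locally convex at $\theta_0$, as that term is defined in Wang and Yang (2007, Assumption A1): $R(\alpha)\to R(\alpha_0)$ forces $\alpha\to\alpha_0$. On a compact cap, this says only that the minimizer is unique.

**Assumption 2.** Each $m_t$ is $C^4$ on the closed ball $\{|x|\le a\}$.

**Assumption 3.** The density $f$ of $X$ vanishes outside this ball. On the ball it is $C^4$ and bounded away from zero and infinity.

**Assumption 4.** The moment $\mathbb E(|\epsilon|^3\mid X)$ is bounded. Each $\sigma_t$ is continuous and bounded away from zero and infinity.

**Assumption 5.** For each $t$, $n_t^{1/6}\ll N_t\ll n_t^{1/5}(\log n_t)^{-2/5}$.

**Theorem 1** (*Consistency*). *If Assumptions 1–5 hold, the estimator of Section 3 converges almost surely to $\alpha_0$.*

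**Theorem 2** (*Asymptotic Normality*). *Let Assumptions 1–5 hold. Suppose that the treatments are either i.i.d. with probabilities $\pi_t$, or fixed with $n_t=n\pi_t+o(\sqrt n)$. Then*
$$\sqrt n\,(\hat\alpha_{-p}-\alpha_{0,-p})\to\mathcal N(0,H^{-1}WH^{-1})$$
*in distribution, where $W$ is given for each allocation scheme in Appendix A.*

The matrix $W$ is the published one when every $\nabla R_t(\theta_0)$ vanishes, as it does under a correct model. Otherwise the published formula needs the correction explained in Appendix A.

Both theorems follow by comparing $Q$ with the parametric criterion
$$L(\alpha)=\sum_{i=1}^n\{Y_i-g_{T_i,\alpha}(\alpha^\top X_i)\}^2 .$$

**Proposition 1.** *Under Assumptions 2–5, the difference $\Delta=Q-L$ satisfies:*

*(i) $\sup_\alpha|\Delta(\alpha)|=o(n)$ almost surely;*

*(ii) for every sequence $\rho_n\to0$, uniformly over $|\delta|\le\rho_n$,*
$$\Delta(\alpha)-\Delta(\alpha_0)=o_p(1+n|\delta|^2).$$

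Appendices B and C contain the proofs.

## 5. Discussion

Each half of Assumption 5 has a clear role. The lower bound makes the product of the spline approximation error and its derivative $o(n^{-1/2})$. The upper bound makes the gain from spline fitting negligible against $n|\delta|^2$ once $|\delta|\ge N_t^{-2}$. Inside that radius, Taylor's formula with a fixed spline is enough.

Our results concern the index vector, with independent observations and nonrandom knots. Wang and Yang also consider mixing sequences and uniform rates for the fitted links. The two theorems need neither, and we do not address them.

## Appendix A. The asymptotic covariance matrix in Theorem 2

Let
$$\psi_t(X,Y)=\nabla\{Y-g_{t,\alpha}(\alpha^\top X)\}^2\big|_{\theta_0},\qquad r_t=\mathbb E\psi_t(X,Y_t)=\nabla R_t(\theta_0),$$
where the derivative acts on both occurrences of $\alpha$. Since $\theta_0$ minimizes $R$, we have $\sum_t\pi_tr_t=0$. The matrix in Theorem 2 is
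$$W=\begin{cases}\sum_t\pi_t\,\mathbb E\,\psi_t\psi_t^\top&\text{for i.i.d. treatments},\\[2pt] \sum_t\pi_t\,\mathbb E(\psi_t-r_t)(\psi_t-r_t)^\top&\text{for fixed treatments}.\end{cases}$$

Formula (A.2) of Park et al. (2020) has $\psi_t+r_t$ where the second line has $\psi_t-r_t$, although their (B.4) has the minus sign. The three expressions coincide when all $r_t=0$, but they can differ under misspecification.

For example, take $X$ uniform on the unit disc, standard normal noise, $\pi_1=\pi_2=1/2$, and $m_t(x)=\beta_t^\top x$ with $\beta_t=(\pm1,2)^\top$. Then $R_t=\text{const}-(\beta_t^\top\alpha)^2/4$, so $\theta_0=0$, $H=3/2$ and $r_t=\mp1$. The published $W$ exceeds the two values above by 3 and 4, respectively.

## Appendix B. Proof

Rescale so that $a=1$, and put $\bar Y=1+|Y|$. Then $\mathbb E(\bar Y^3\mid X)\le C$. The positive constants $c,C$ may change from line to line, but do not depend on $n$ or $\alpha$. We first deduce the theorems from Proposition 1 and the smoothness of the links (Lemma 1).

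### B.1. Proof of Theorem 1

**Proof.** By Lemma 1, the $i$th summand of $L$ is Lipschitz on the unit sphere with constant $C\bar Y_i$. The strong law, applied on finite nets, gives $\sup_\alpha|L/n-R|\to0$ almost surely. By Proposition 1(i), the same holds for $Q/n$. Hence $R(\hat\alpha)\to R(\alpha_0)$, and Assumption 1 applies. □

### B.2. Proof of Theorem 2

**Proof.** Let $S_n=\sum_i\psi_{T_i}(X_i,Y_i)$. Under either allocation scheme, $\mathbb ES_n=o(\sqrt n)$ and $S_n/\sqrt n\to\mathcal N(0,W)$.

By Lemma 1, the Hessian of the $i$th summand of $L$ is bounded by $C\bar Y_i$, and it differs from its value at $\theta_0$ by $\bar Y_i\,o(1)$ as $\delta\to0$. Taylor's formula, the law of large numbers and Proposition 1(ii) give
$$Q(\alpha)-Q(\alpha_0)=\delta^\top S_n+\tfrac n2\delta^\top H\delta+o_p(1+n|\delta|^2)$$
at any random $\delta=o_p(1)$.

Apply this at $\hat\delta=\hat\theta-\theta_0$ and at $\tilde\delta=-H^{-1}S_n/n=O_p(n^{-1/2})$, and subtract. By the minimizing property of $\hat\alpha$,
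$$\tfrac n2(\hat\delta-\tilde\delta)^\top H(\hat\delta-\tilde\delta)\le o_p(1+n|\hat\delta-\tilde\delta|^2).$$
Since $H$ is positive definite, $\sqrt n(\hat\delta-\tilde\delta)=o_p(1)$. □

### B.3. The links and their approximation

To prove Proposition 1, we may condition on the treatments and consider one group. From now on we drop $t$ and write $n$ for $n_t$. The knots divide $[-1,1]$ into *cells* of length $h=2/(N+1)$, and Assumption 5 becomes
$$nh^6\to0,\qquad nh^5/\log^2n\to\infty. \tag{B.1}$$

As a basis $(B_j)$ of $\mathcal S$ we take the translates of the uniform cubic B-spline. Each is supported on at most four cells, and $|B_j^{(k)}|\le Ch^{-k}$ for $k\le2$. On a cell $I$, the four nonzero $B_j$ form a basis of the cubics. By scaling, their coefficients in a spline $s$ are bounded by $C\max_I|s|$.

**Lemma 1.** *The function $g_\alpha(u)$ is $C^2$ jointly in $|\alpha|=1$ and $|u|\le1$. There are splines $\tilde g_\alpha\in\mathcal S$ such that $b_\alpha(x)=(g_\alpha-\tilde g_\alpha)(\alpha^\top x)$ satisfies, uniformly,*
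$$b_\alpha=o(h^2),\qquad\nabla b_\alpha=o(h),\qquad\nabla^2b_\alpha=o(1).$$

**Proof.** Locally in $\alpha$, choose a smooth orthonormal frame $O_\alpha$ of $\alpha^\perp$. Let $V$ be uniform on the unit ball of $\mathbb R^{p-1}$. Then
$$g_\alpha(u)=A\big(\alpha,u,\sqrt{1-u^2}\big),\qquad A(\alpha,u,r)=\frac{\mathbb E\,(mf)(u\alpha+rO_\alpha V)}{\mathbb E\,f(u\alpha+rO_\alpha V)}. \tag{B.2}$$
The function $A$ is $C^4$ on $u^2+r^2\le1$ and even in $r$. As in Whitney (1943), its derivative with respect to $r^2$ is $\frac12\int_0^1(\partial_r^2A)(\alpha,u,\lambda r)\,d\lambda$, which is again even and has two fewer derivatives. This can be done twice, so $A$ is $C^2$ in $(\alpha,u,r^2)$. The first claim follows.

Define a linear map $\Pi$ into $\mathcal S$ as follows. For each $j$, fix a cell in the support of $B_j$ and interpolate $g$ by a cubic at four equally spaced points of that cell. Give $\Pi g$ the same $B_j$-coefficient as this cubic. Then $\Pi$ reproduces cubics, and
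$$|(\Pi g)^{(l)}(u)|\le Ch^{-l}\max_{|u'-u|\le4h}|g(u')| .$$
Subtracting a Taylor polynomial gives $(g-\Pi g)^{(l)}=o(h^{k-l})$ for $g\in C^k$ and $l\le k\le2$. The bound depends only on the modulus of continuity of $g^{(k)}$.

Take $\tilde g_\alpha=\Pi g_\alpha$. Since $\Pi$ commutes with differentiation in $\theta$, we may apply the bound to $g_\alpha$ and its first two $\theta$-derivatives, with $k=2,1,0$ respectively. The chain rule finishes the proof. □

Put $e_\alpha=Y-g_\alpha(\alpha^\top X)$ and $y_\alpha=e_\alpha+b_\alpha=Y-\tilde g_\alpha(\alpha^\top X)$. Because $\tilde g_\alpha\in\mathcal S$,
$$\Delta(\alpha)=\sum_i(2e_{\alpha i}b_{\alpha i}+b_{\alpha i}^2)-G(\alpha), \tag{B.3}$$
where the *gain* is
$$G(\alpha)=\max_{s\in\mathcal S}\sum_i\{2y_{\alpha i}\,s(\alpha^\top X_i)-s(\alpha^\top X_i)^2\}\ge0 .$$

### B.4. The size of the gain

Let $\gamma=(p-1)/2$. By Assumption 3, the density of $\alpha^\top X$ is comparable to $(1-|u|)^\gamma$, uniformly in $\alpha$. The expected count in a cell $I$, or in any ninth of it, is therefore comparable to
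$$w_I=nh\max_{u\in I}(1-|u|)^\gamma .$$
Adjacent cells have comparable weights $w_I$. Call $I$ *dense* if $w_I\ge\log^2n$, and *sparse* otherwise. For $p\le9$, (B.1) shows that all cells are eventually dense.

In general, the sparse cells lie within $d_n=\{\log^2n/(nh)\}^{1/\gamma}$ of $\pm1$. Since $d_n$ decays polynomially, there is an $\eta\in(0,1)$ with
$$nd_n^{\gamma+1}=h^{-1}d_n\log^2n=O(N^{1-\eta}). \tag{B.4}$$

We use the relative Vapnik–Chervonenkis inequality, proved in two-sided form in Cortes et al. (2019, Section 3). Let $P_n$ be the empirical measure of an i.i.d. sample from $P$. Suppose that a class of sets picks out at most $\nu$ subsets of any $2n$ points. Then, with probability at least $1-2\tau$, every set $A$ in the class satisfies
$$|P_nA-PA|^2\le4n^{-1}\log(4\nu/\tau)\max(P_nA,PA).$$

The sets $A=\{\alpha^\top X\in J,\ Y\in J'\}$, with $J,J'$ intervals, are intersections of four half-spaces, so $\nu$ is polynomial in $n$. Take $\tau=n^{-2}$. By the Borel–Cantelli lemma, almost surely for large $n$, all these sets satisfy
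$$|P_nA-PA|^2\le Cn^{-1}\log n\,(P_n+P)A. \tag{B.5}$$
We work on this event.

If $w_I\ge c\log^2n$, then (B.5) shows that, for every $\alpha$, the number of indices $\alpha^\top X_i$ in each ninth of $I$ is comparable to $w_I$. Consequently, for $s\in\mathcal S$,
$$\sum_{i:v_i\in I}s(v_i)^2\ge c\,w_I\max_Is^2\qquad\text{whenever }\max_i|v_i-\alpha^\top X_i|\le h/27. \tag{B.6}$$
Indeed, the second, fourth, sixth and eighth ninths supply $cw_I$ disjoint quadruples of points $v_i\in I$ with spacing at least $h/27$. Lagrange interpolation at each quadruple bounds $\max_I|s|$.

**Lemma 2.** *Almost surely, $\sup_\alpha G(\alpha)=o(n)$. Moreover, uniformly in $\alpha$,*
$$G(\alpha)\le o_p(nh^4)+O_p(n)\,|\alpha-\alpha_0|^{5/2}.$$

**Proof.** We bound the contribution of each cell $I$ to the objective defining $G$. Let $\sum_I$ denote summation over $\alpha^\top X_i\in I$. Any cell contributes at most $\sum_Iy_{\alpha i}^2\le C\sum_I\bar Y_i^2$.

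For a dense cell, put $\lambda=\max_I|s|$ and $U_I=w_I+\sum_I\bar Y_i^3$. Since $\mathbb E(e_\alpha\mid\alpha^\top X)=0$,
$$n|P(y_\alpha s1_I)|=n|P(b_\alpha s1_I)|\le o(h^2)\,w_I\lambda .$$

To bound the fluctuation, we integrate (B.5) over level sets, as Cortes et al. (2019) do for unbounded losses. Write $y_\alpha s=Ys-\tilde g_\alpha s$. On $I$, both $s$ and $\tilde g_\alpha s$ are polynomials of degree at most six bounded by $C\lambda$. Each is therefore a signed mixture of indicators of intervals $J\subset I$, with total mass at most $C\lambda$. Also,
$$Y=\int_0^\infty(1\{Y>z\}-1\{Y<-z\})\,dz,$$
and Markov's inequality gives
$$n(P_n+P)\{\alpha^\top X\in J,\ \pm Y>z\}\le C(1+z)^{-3}U_I .$$
As $(1+z)^{-3/2}$ is integrable, (B.5) yields $n|(P_n-P)(y_\alpha s1_I)|\le C\lambda(U_I\log n)^{1/2}$.

By (B.6), $\sum_Is^2\ge cw_I\lambda^2$. Maximizing over $\lambda$, we find that a dense cell contributes at most $o(h^4)w_I+C(U_I/w_I)\log n$.

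Now let $d\ge d_n$ and $d_\alpha=1-|\alpha^\top X|$. Use the first bound on cells contained in $\{1-|u|\le d\}$. Every other cell is dense and satisfies $w_I\ge cnh(d+1-|u|)^\gamma$ for $u\in I$. Summing gives, simultaneously for all $\alpha$ and $d\ge d_n$,
$$G(\alpha)\le o(nh^4)+CN\log n\,\big[1+P_n\{\bar Y^3(d+d_\alpha)^{-\gamma}\}\big]+CnP_n(\bar Y^21\{d_\alpha\le d\}). \tag{B.7}$$

For fixed $d$, the strong law gives $\limsup_n\sup_\alpha G/n\le C\,\mathbb E(\bar Y^21\{|X|\ge1-d\})$. Letting $d\downarrow0$ proves the first claim.

For the second, let $r=|\alpha-\alpha_0|$ and $d=d_n+r^2$. The identity $2(1-\alpha^\top x)=|x-\alpha|^2+1-|x|^2$, applied to $x=\pm X$, gives $d_{\alpha_0}\le2d_\alpha+r^2$. Hence
$$(d+d_\alpha)^{-\gamma}\le Cd_{\alpha_0}^{-\gamma},\qquad 1\{d_\alpha\le d\}\le1\{d_{\alpha_0}\le6d_n\}+Cr^{5/2}d_{\alpha_0}^{-5/4}.$$
The density of $d_{\alpha_0}$ at $z$ is at most $Cz^\gamma$, and $\gamma\ge1/2$, so both negative powers are integrable. By Markov's inequality and (B.4), the right side of (B.7) is at most $o(nh^4)+O_p(N\log n)+O_p(n)r^{5/2}$. Finally, $N\log n=o(nh^4)$ by (B.1). □

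### B.5. The variation of the gain

We shall use Taylor's formula in the following form, on a ball centered at $\theta_0$:
$$\nabla F(\theta_0)=o_p(\sqrt n),\quad\sup|\nabla^2F|=o_p(n)\quad\Longrightarrow\quad F(\theta)-F(\theta_0)=o_p(1+n|\delta|^2). \tag{B.8}$$

**Lemma 3.** *Uniformly on $\mathcal A=\{\alpha:|\delta|\le h^2\}$, we have $G(\alpha)-G(\alpha_0)=o_p(1+n|\delta|^2)$.*

**Proof.** Write $u_i=\alpha_0^\top X_i$ and $y_i=y_{\alpha_0i}$. Let $\mathcal E$ be the set of $i$ for which $u_i$ lies in a sparse cell, and let $M=|\mathcal E|$. By (B.4), $\mathbb EM=O(N^{1-\eta})$. Define a gain in which only these observations move:
$$G^*(\alpha)=\max_{s\in\mathcal S}\sum_i\{2y_is(v_i)-s(v_i)^2\},\qquad v_i(\alpha)=\begin{cases}\alpha^\top X_i,&i\in\mathcal E,\\u_i,&i\notin\mathcal E.\end{cases}$$
Then, uniformly on $\mathcal A$,
$$G^*(\alpha)-G(\alpha_0)=o_p(1+n|\delta|^2). \tag{B.9}$$
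For $p\le9$, the set $\mathcal E$ is eventually empty and the left side is zero. For $p\ge10$, (B.9) is proved in Appendix C.

It remains to compare $G(\alpha)$ with $G^*(\alpha)$. For this it suffices to bound the difference of their objectives at each of the two maximizers. Let $s=\sum_jc_jB_j$ be either maximizer, and hold it fixed. All bounds below are uniform in $\alpha\in\mathcal A$ and in this choice. The objectives differ by
$$\Lambda(\theta)-\Lambda(\theta_0)+2\sum_{i\in\mathcal E}(y_{\alpha i}-y_i)s(\alpha^\top X_i), \tag{B.10}$$
where
$$\Lambda(\theta)=\sum_{i\notin\mathcal E}\{2y_{\alpha i}s(\alpha^\top X_i)-s(\alpha^\top X_i)^2\}.$$

*Size of the maximizer.* At a maximizer, the sum of squared fitted values equals the maximum. This is $o_p(nh^4)$ by Lemma 2 and (B.9). By the Cauchy–Schwarz inequality, the last term of (B.10) is therefore at most $|\delta|\sqrt M\,o_p(\sqrt nh^2)=o_p(\sqrt n|\delta|)$ in absolute value.

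Let $\mathcal J$ index the $B_j$ whose support meets or touches a dense cell. Let $w_j$ be the total weight of the cells in that support. By (B.6) and the bound on B-spline coefficients,
$$\|s\|^2:=\sum_{j\in\mathcal J}w_jc_j^2=o_p(nh^4).$$
Only these $B_j$ enter $\Lambda$ on $\mathcal A$, and the support of each contains $O(w_j)$ indices. Hence, throughout $\mathcal A$,
$$\sum_{i\notin\mathcal E}|\nabla^ks(\alpha^\top X_i)|^2\le CN^{2k}\|s\|^2\qquad(k=0,1,2). \tag{B.11}$$

*The Hessian.* We have $|y_\alpha|\le C\bar Y$, and the first two derivatives of $y_\alpha$ are bounded. By (B.11) and the Cauchy–Schwarz inequality,
$$\sup_{\mathcal A}|\nabla^2\Lambda|\le CN^2\|s\|\Big\{\Big(\sum_i\bar Y_i^2\Big)^{1/2}+\|s\|\Big\}=o_p(n).$$

*The gradient.* For $j\in\mathcal J$, let
$$\xi_j=\sum_{i\notin\mathcal E}\nabla\{e_{\alpha i}B_j(\alpha^\top X_i)\}\big|_{\theta_0}.$$
This is a sum of $n$ i.i.d. terms bounded by $CN\bar Y_i1\{u_i\in\operatorname{supp}B_j\}$, so its variance is at most $CN^2w_j$.

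If the support of $B_j$ contains no sparse cell, the restriction $i\notin\mathcal E$ has no effect. Differentiating the identity $\mathbb E\{e_\alpha B_j(\alpha^\top X)\}=0$ then gives $\mathbb E\xi_j=0$. There are at most eight other $j\in\mathcal J$, and for these $|\mathbb E\xi_j|\le CNw_j$ and $w_j\le C\log^2n$. Thus $\sum_{j\in\mathcal J}\mathbb E|\xi_j|^2/w_j\le CN^3$.

Split $y_\alpha=e_\alpha+b_\alpha$. The part of $\nabla\Lambda(\theta_0)$ involving $e_\alpha$ is $2\sum_{j\in\mathcal J}c_j\xi_j$. The Cauchy–Schwarz inequality, Lemma 1 and (B.11) give
$$|\nabla\Lambda(\theta_0)|\le O_p(N^{3/2})\|s\|+Ch\sqrt n\,\|s\|+CN\|s\|^2=o_p(\sqrt{nh}+nh^3).$$
This is $o_p(\sqrt n)$ by (B.1). Applying (B.8) to $\Lambda$ completes the proof. □

### B.6. Proof of Proposition 1

**Proof.** The sum in (B.3) is bounded in absolute value by $o(h^2)\sum_i\bar Y_i$. Together with Lemma 2, this proves (i).

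By Lemma 1, the Hessian of that sum is $o(1)\sum_i\bar Y_i=o_p(n)$. Its gradient at $\theta_0$ is
$$2\sum_i\nabla(e_{\alpha i}b_{\alpha i})+o(nh^3).$$
The summands have variance $o(1)$, and they have mean zero because $\mathbb E(e_\alpha b_\alpha)=0$ for every $\alpha$. The gradient is thus $o_p(\sqrt n)$, and (B.8) applies.

For the gain, Lemma 3 covers $|\delta|\le h^2$. For $h^2\le|\delta|\le\rho_n$, Lemma 2 shows that both $G(\alpha)$ and $G(\alpha_0)$ are $o_p(n|\delta|^2)$. This proves (ii). □

## Appendix C. Sparse cells: proof of (B.9) for $p\ge10$

The Gram matrix may now be singular. In place of an eigenvalue bound, we use the fact that a polynomial rarely has a large logarithmic derivative at a random point. The fractional moment estimate below is familiar from proofs of Nevanlinna's lemma on the logarithmic derivative.

Let $\mathcal G$ record the cell of every $u_i$, together with the values $u_i$ for $i\notin\mathcal E$. For a map $F$ from $\mathbb R^{\mathcal E}$ to a normed space, put $|F|_*=\sup_{\alpha\in\mathcal A}\|F(v(\alpha))\|$.

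**Lemma 4.** *If $F$ is a polynomial map determined by $\mathcal G$, of degree at most 12 in each variable, then*
$$\sum_{i\in\mathcal E}|\partial_iF|_*\le o_p(N^2)\,|F|_* .$$

**Proof.** Condition on $\mathcal G$ and fix $i\in\mathcal E$. Hold fixed the other observations and the component of $X_i$ orthogonal to $\alpha_0$. The function $\alpha\mapsto F(v(\alpha))$ is then a polynomial $\Phi(u_i)$, taking values in a function space of dimension at most 13 with the supremum norm. Since $\partial v_i/\partial u_i=\alpha^\top\alpha_0\ge1/2$, we have $|\partial_iF|_*\le2\|\Phi'(u_i)\|$.

By Auerbach's lemma, this space has a basis of unit vectors whose coordinate functionals have norm one. Factoring the coordinates of $\Phi$ gives
$$\|\Phi'(u)\|\le\|\Phi(u)\|\sum_z|u-z|^{-1},$$
where $z$ runs over at most $12\cdot13$ complex roots.

Let $\kappa_i=|\partial_iF|_*/|F|_*$, with $0/0=0$, and fix $q\in(1-\eta,1)$. The integral of $\kappa_i^q$ over the cell of $u_i$ is at most $Ch^{1-q}$. Given $\mathcal G$, the density of $X_i$ is comparable to the uniform density on a slab of the ball. The volume of that slab is comparable to $h$ times its largest cross-section. Fubini's theorem therefore gives $\mathbb E(\kappa_i^q\mid\mathcal G)\le CN^q$. Hence
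$$\mathbb E\Big(\sum_{i\in\mathcal E}\kappa_i\Big)^q\le CN^q\,\mathbb EM=o(N^{2q}).\qquad\square$$

**Proof of (B.9).** The probability that some $v_i(\alpha)$, $i\in\mathcal E$, leaves its cell as $\alpha$ ranges over $\mathcal A$ is $O(h\,\mathbb EM)=o(1)$. Outside this event, the design matrix $(B_j(v_i))$ agrees with a polynomial matrix determined by $\mathcal G$, whose $i$th row is cubic in $v_i$.

*The projection.* Keep a maximal set $Z$ of columns for which $D=\det(Z^\top Z)$ is not the zero polynomial. Wherever $D\ne0$, these columns span the others. This holds almost surely at $\alpha_0$, because $(u_i)_{i\in\mathcal E}$ has a conditional density. Let $\mathbb S=Z(Z^\top Z)^{-1}Z^\top$, so that $G^*=y^\top\mathbb Sy$ wherever $D\neq0$.

By the Cauchy–Binet formula, each minor of $Z^\top Z$ has degree at most six in each $v_i$. Hence $F=(D,D\mathbb S)$ is a polynomial map of degree at most 12 in each variable. Taking the larger of the absolute value and the operator norm, we have $\|F\|=D$.

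By Lemma 4, the oscillation of $D$ on $\mathcal A$ is at most $Ch^2o_p(N^2)|F|_*=o_p(1)|F|_*$. Thus, with probability tending to one, $D\ge|F|_*/2>0$ throughout $\mathcal A$. Apply Lemma 4 also to the tuple $(\partial_kF)_{k\in\mathcal E}$, normed by the sum of the norms. The quotient rule then gives, uniformly on $\mathcal A$,
$$\sum_i\|\partial_i\mathbb S\|=o_p(N^2),\qquad\sum_{i,k}\|\partial_i\partial_k\mathbb S\|=o_p(N^4). \tag{C.1}$$

*The residuals.* From (B.2), $|g_{\alpha_0}'''(u)|\le C(1-|u|)^{-5/2}$. The Taylor argument of Lemma 1 gives $|b_{\alpha_0}|\le Ch^3d_{\alpha_0}^{-5/2}$ when $d_{\alpha_0}\ge5h$. For $d_{\alpha_0}<5h$, the same bound follows from $|b_{\alpha_0}|\le Ch^2$. Since $\gamma>4$, we have $\mathbb Ed_{\alpha_0}^{-5}<\infty$, and so $\sum_ib_{\alpha_0i}^2=O_p(nh^6)=o_p(1)$.

Given $u=(u_1,\dots,u_n)$, the $e_{\alpha_0i}$ are independent and centered, with bounded variances. Every unit vector $\zeta$ determined by $u$ therefore satisfies
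$$\mathbb E\{(\zeta^\top y)^2\mid u\}\le C+\sum_ib_{\alpha_0i}^2=O_p(1). \tag{C.2}$$

*The gradient.* The derivative $\partial_i\mathbb S$ is the sum of $(\mathrm{Id}-\mathbb S)(\partial_iZ)(Z^\top Z)^{-1}Z^\top$ and its transpose (Golub and Pereyra, 1973). It has rank at most two, because $\partial_iZ$ has at most one nonzero row. At $\alpha_0$ it is determined by $u$. Applying (C.2) to its eigenvectors, and then (C.1), gives
$$|\nabla G^*(\theta_0)|\le C\sum_{i\in\mathcal E}|y^\top(\partial_i\mathbb S)y|=o_p(N^2)=o_p(\sqrt n).$$

*The Hessian.* All the projections $\mathbb S$ map into one subspace, spanned by the coordinate vectors in $\mathcal E$ and the design columns at $\alpha_0$. This subspace is determined by $u$ and has dimension at most $M+N+4$. We may replace $y$ in $y^\top\mathbb Sy$ by its projection onto this subspace, whose squared length is $O_p(N)$ by (C.2). Then (C.1) gives
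$$\sup_{\mathcal A}|\nabla^2G^*|=o_p(N^5)=o_p(n).$$
Since $G^*(\alpha_0)=G(\alpha_0)$, (B.8) proves (B.9). □
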